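# Sharp Distributional Overlap in Markov Decision Processes: Queues Are the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well a long-run policy value can be estimated from one logged trajectory of a Markov decision process (MDP) depends on the tail of the ratio between the target and behavior stationary distributions. Existing results either assume a bound on this tail, or derive one by requiring the target chain to contract uniformly in total variation. Both conditions concern a process that is never observed, and the second fails even in the $M/M/1$ queue. In this paper, we find the exact tail exponent implied by the maximal correlations of the two chains and by arbitrary convex constraints on a bounded policy ratio. The exponent solves a moment problem in two scalar random variables. It is valid on every state space, and the worst case is a single-server queue with resets. The target chain may be left unrestricted, in which case its stability and overlap follow from the mixing of the logged process alone. On countable state spaces with light tails, an estimator that needs no nuisance estimates or tuning attains the optimal rate exponent in every instance. This identifies the minimax exponent for off-policy evaluation under $\rho$-mixing in such systems.

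## 1 Introduction

Service systems, marketplaces and health applications often log data under one policy and then ask how a different policy would perform in the long run. When the system is a Markov decision process, this value can be estimated at a $1/\sqrt T$ rate from a trajectory of length $T$ (Kallus and Uehara, 2022; Liao et al., 2022). These results require a bound on $\omega=p_e/p_b$, the ratio of the stationary state distributions under the target and behavior policies.

Mehrabi and Wager (2024) point out that $\omega$ is unbounded as soon as a treatment raises the arrival rate of a queue. They replace boundedness with *$\delta$-weak distributional overlap*, meaning $\mathbb P(\omega\ge x)\lesssim x^{-1-\delta}$. Given accurate nuisance estimates, their truncated doubly robust estimator has mean-squared error $T^{-2\delta/(1+\delta)}$ for $\delta<1$ and $1/T$ for $\delta>1$. They then ask when weak overlap holds, and whether their rate is optimal. They answer both questions for chains that contract in total variation by a factor $e^{-1/t_0}$ per step. If the policy ratio is at most $e^\zeta$, the exponent is then $\delta=1/(\zeta t_0)$.

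This answer has three limitations. First, it excludes the motivating example, because distant states of a queue have disjoint transition laws. Second, it assumes that the target chain mixes, although the main concern about a new policy may be that it destabilizes the system. Third, it uses only the maximum of the policy ratio, and so is very pessimistic when mixing is slow.

In this paper, we remove all three limitations. We measure dependence by maximal correlation, which is less than one in the stable $M/M/1$ queue, and we allow any convex constraints on the policy ratio. Our results are as follows.

- We find the **exact overlap exponent** $\delta^*$ implied by these conditions. Every MDP satisfying them, on any state space, has exponent at least $\delta^*$. Every larger finite exponent is realized by a queue with resets (Theorems 3.1 and 3.2).
- When only the bound $e^\zeta$ is known, $\delta^*$ has a closed form that contains the exponent $1/(\zeta t_0)$ as a special case. Under two-sided bounds, **the $M/M/1$ queue is the hardest MDP** among all those with the same maximal correlation and the same range of policy ratios (Section 3.1).
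- The theory applies **with no assumption on the target chain**. For policy ratios bounded away from zero, a uniform polynomial rate of estimation over all state spaces is then possible if and only if $\delta^*>0$ (Theorem 4.5).
- On countable state spaces with light tails, one estimator attains the **optimal rate exponent in every MDP**, and it is efficient when $\delta>1$. The minimax exponent of the mean-squared error is $\min\{2\delta^*/(1+\delta^*),1\}$ (Section 4.1).

For example, suppose that the logged chain has maximal correlation at most $0.9938$ and that the policy ratio lies in $[0.95,1.065]$. Corollary 3.5 shows that the target has a stationary distribution with $\delta\ge0.89$. Even if both chains contracted in total variation by the factor $0.9938$, the formula $1/(\zeta t_0)$ would give only about $0.1$.

### 1.1 Related work

The closest papers are Mehrabi and Wager (2024) and Hu and Wager (2023). The latter derive minimax rates under total-variation contraction, and our extremal queues generalize their reset chain. Stationary density ratios were brought to off-policy evaluation by Liu et al. (2018), among others; see van der Laan and Kallus (2026) and Chen et al. (2026) for recent work. Efficiency of model-based estimation with finitely many states is known (Uehara et al., 2020). Farias et al. (2022), Li et al. (2023) and Jia et al. (2026) study experiments in congested systems using small treatment effects or a specified queueing model.

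Our question also belongs to the perturbation theory of Markov chains. Negrea and Rosenthal (2021) obtain square-integrable stationary densities when the perturbation is smaller in operator norm than the spectral gap. Lin et al. (2023) allow perturbations of roughly the square root of that size in graphical models. Birrell and Rey-Bellet (2020) bound stationary means using Poincaré inequalities and relative entropy rates. Hino (2000) and Gong and Wu (2006) study invariant densities and spectral gaps of positive operators through tail norms, an idea related to our Lemma 3.7. To our knowledge, the sharp tail exponent has not been determined before.

Our proofs borrow two-norm inequalities from Ionescu Tulcea and Marinescu (1950). The idea of viewing a chain from its extreme states comes from the tail chains of extreme value theory (Smith, 1992; Basrak and Segers, 2009). We do not assume regular variation.

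## 2 Off-policy evaluation under $\rho$-mixing

We observe states $S_t$ in a standard Borel space $\mathcal S$, actions $A_t$ in a finite set $\mathcal A$, and rewards $R_t\in[0,1]$ for $t=0,\dots,T-1$, together with $S_T$. Write $P_b$ and $P_e$ for the state transition kernels under the behavior policy $\pi_b$ and the target policy $\pi_e$.

**Assumption 1** (stationary logged MDP). Given the past, $A_t$ is drawn from $\pi_b(\cdot\mid S_t)$, and $(R_t,S_{t+1})$ is drawn from a fixed law depending only on $(S_t,A_t)$. The initial distribution $p_b$ is stationary for $P_b$.

Fix $\zeta>0$ and a collection $\Phi$ of continuous convex functions on $[0,e^\zeta]$ with $\varphi(1)\le0$. Let $\mathcal H$ be the set of laws of variables $\eta\in[0,e^\zeta]$ such that $\mathbb E\eta=1$ and $\mathbb E\varphi(\eta)\le0$ for all $\varphi\in\Phi$.

**Assumption 2** (policy overlap). We have $\pi_e(a\mid s)=\eta(s,a)\pi_b(a\mid s)$. For every $s$, the law of $\eta(s,A)$ with $A\sim\pi_b(\cdot\mid s)$ belongs to $\mathcal H$.

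Taking $\Phi$ empty gives the usual policy overlap condition. Other choices give lower bounds on $\eta$, or bounds on the $\chi^2$, Kullback–Leibler or Rényi divergence between the policies. The set $\mathcal H$ is closed under mixtures, weak limits, and replacing $\eta$ by a conditional expectation.

The *maximal correlation* of a stationary chain is $\sup_{f,g}\operatorname{corr}(f(S_0),g(S_1))$, taken over square-integrable $f$ and $g$. It is the norm of the kernel on mean-zero functions, so a bound $\rho$ at lag one gives $\rho^k$ at lag $k$.

**Assumption 3** (behavior mixing). The logged chain has maximal correlation at most $\rho_b=e^{-r_b}\in(0,1)$.

**Assumption 4** (optional target mixing). We are given $\rho_e=e^{-r_e}\in(0,1]$. If $\rho_e<1$, then $P_e$ has a stationary distribution $p_e\ll p_b$ under which its maximal correlation is at most $\rho_e$. If $\rho_e=1$, nothing is assumed.

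When $p_e$ exists, the estimand $\theta$ is the mean reward under $p_e$ and $\pi_e$.

**Definition 1** (overlap exponent). For an MDP $M$ with $\omega=dp_e/dp_b$, let
$$\delta_M=\sup\{\delta\ge0:\mathbb E_{p_b}\omega^{1+\delta}<\infty\},\qquad \beta_M=\frac{\delta_M}{1+\delta_M}\in[0,1].$$

Equivalently, $\delta_M$ is the supremum of the exponents for which weak distributional overlap holds.

Below, $(S,A,R,S')$ is a stationary logged transition, $\eta=\eta(S,A)$, and $\|\cdot\|_p$ is the norm of $L^p(p_b)$. The constants $K<\infty$ and $c>0$ may change from line to line. We repeatedly use
$$\mathbb E[\eta\,g(S')\mid S]=P_eg(S),\qquad \mathbb E[f(S)g(S')]\le \mathbb Ef\,\mathbb Eg+\rho_b\|f\|_2\|g\|_2.\tag{1}$$

### 2.1 Review: Why overlap is weak in queues

The following calculation is for motivation only. Consider a workload process $Z_{t+1}=(Z_t+\xi_t)_+$, where $\xi_t=-\infty$ represents a reset. Put $X=e^{\xi}$, and suppose that the target policy reweights the increments by $\eta$.

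Away from zero, the density $e^{-z}$ is preserved under the behavior policy when $\mathbb EX=1$. The density $e^{-\beta z}$ is preserved under the target policy when $\mathbb E[\eta X^\beta]=1$. These are the classical Cramér conditions (Asmussen, 2003). The ratio $\omega$ then grows like $e^{(1-\beta)z}$, so $\beta_M=\beta$.

Now restrict the function $e^{z/2}$ to a long window far from zero. Its lag-one correlation under the behavior policy is close to $\mathbb E\sqrt X$. In the same way, $e^{\beta z/2}$ has correlation close to $\mathbb E[\eta X^{\beta/2}]$ under the target policy. Four moments of $(\eta,X)$ thus link mixing to overlap in a queue. We show that the same four moments govern every MDP.

## 3 The sharp overlap exponent

**Definition 2** (admissible index). A number $\beta\in(0,1)$ is *admissible* if there are random variables $\eta$, with law in $\mathcal H$, and $X\ge0$ such that
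$$\mathbb EX\le1,\qquad \mathbb E\sqrt X\le\rho_b,\qquad \mathbb E[\eta X^\beta]=1,\qquad \mathbb E[\eta X^{\beta/2}]\le\rho_e.\tag{2}$$
Let $\beta^*$ be the infimum of the admissible numbers, with $\beta^*=1$ if there are none. Let $\delta^*=\beta^*/(1-\beta^*)$.

When $\rho_e=1$, the fourth condition follows from the third by Jensen's inequality.

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold with $\delta^*>0$, and let $1<p<1+\delta^*$.*

*(a) If $\rho_e=1$, then $P_e$ has a stationary distribution $p_e\ll p_b$. Every such distribution satisfies $\|\omega\|_p\le K$, where $K$ depends only on $(p,\mathcal H,\rho_b)$.*

*(b) If $\rho_e<1$, then $\|\omega\|_p\le K$, where $K$ depends only on $(p,\mathcal H,\rho_b,\rho_e)$ and on a positive lower bound for $1-d_{\rm TV}(p_e,p_b)$.*

*In both cases, $\delta_M\ge\delta^*$.*

**Theorem 3.2.** *For every $\beta\in(\beta^*,1)$, there is an MDP satisfying Assumptions 1–4 with $\beta_M=\beta$. Its state space is $\{-\ell,\dots,0,1,2,\dots\}$ for some $\ell$, its policies do not depend on the state, and on the positive states it is a queue with resets. For some $h>0$,*
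$$p_b(n)\propto e^{-hn},\qquad p_e(n)\propto e^{-\beta hn},\qquad n\ge1.$$
*There is one exceptional case. If $\rho_e=1$ and some law in $\mathcal H$ has $\mathbb P(\eta>0)\le\rho_b$, then $\beta^*=0$, and we assert the conclusion with $\rho_b$ replaced by any larger number.*

Thus $\delta^*$ is the best exponent that the assumptions imply. Both proofs are given at the end of this section.

### 3.1 Explicit exponents

We first consider the usual policy overlap condition.

**Corollary 3.3.** *If $\Phi$ is empty, then, with $0/0=0$,*
$$\delta^*=\begin{cases}\max\left\{\dfrac{2r_e}{\zeta},\ \dfrac{r_e}{r_e+\zeta-r_b}\right\},& r_b\le\zeta,\\[3mm] \max\left\{\dfrac{2r_e}{\zeta},\ \dfrac{2r_b}{\zeta}-1\right\},& r_b>\zeta.\end{cases}$$

*Proof.* Suppose that (2) holds. The function $\phi(t)=\log\mathbb E[\eta X^t]$ is convex on $(0,1]$ and vanishes at $\beta$. It satisfies $\phi(\beta/2)\le-r_e$, $\phi(1)\le\zeta$ and $\phi(1/2)\le\zeta-r_b$. A supporting line $x(t-\beta)$ obeys the same bounds, so
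$$\frac{2r_e}{\beta}\le x\le\frac{\zeta}{1-\beta},\qquad x\left(\tfrac12-\beta\right)\le\zeta-r_b.\tag{3}$$

Conversely, suppose that $x$ satisfies (3). Let $\eta=e^\zeta$ with probability $e^{-\zeta}$, and $\eta=0$ otherwise. Given $\eta>0$, let $X=e^x$ with probability $e^{-\beta x}$, and let $X=0$ in all other cases. Then (2) holds.

It remains to solve (3). If $r_b\le\zeta$, the best choice is $x=2r_e/\beta$. If $r_b>\zeta$, we need $\beta>1/2$, and the best choice is $x=\zeta/(1-\beta)$. Substituting $\beta=\delta/(1+\delta)$ gives the formula. ∎

In particular, $\delta^*>0$ for every $\mathcal H$ when $\rho_e<1$. The squared maximal correlation is at most the total-variation contraction coefficient (Del Moral et al., 2003). Contraction by $e^{-1/t_0}$ therefore gives $2r_e\ge1/t_0$, and we recover the exponent $1/(\zeta t_0)$.

With nothing assumed about the target, the formula has a jump. We have $\delta^*>1$ when $\zeta<r_b$, and $\delta^*=0$ otherwise. More information about the policies allows much larger changes.

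**Corollary 3.4.** *Let $\rho_e=1$ and $\tau=(1+\rho_b)/(1-\rho_b)$.*

*(a) If $\mathbb E[\eta\log\eta]\le D<r_b$ throughout $\mathcal H$, then $\delta^*>0$.*

*(b) If $\operatorname{Var}\eta\le\chi^2<1/\tau$ throughout $\mathcal H$, then $\delta^*>1$.*

*Proof.* (a) Suppose that $\mathbb E\sqrt X\le\rho_b$. By Hölder's inequality and a Taylor expansion, which is uniform because $\eta\le e^\zeta$,
$$\mathbb E[\eta X^\beta]\le\big(\mathbb E\eta^{1/(1-2\beta)}\big)^{1-2\beta}\rho_b^{2\beta}\le e^{2\beta(D-r_b)+O(\beta^2)}.$$
Hence no sufficiently small $\beta$ is admissible.

(b) Suppose that $\beta^*\le1/2$. The admissible set is closed in $(0,1)$ by Lemma 3.6 below, so some $\beta\le1/2$ is admissible. Jensen's inequality then gives $\mathbb E[\eta\sqrt X]\ge1$. With $y=\mathbb E\sqrt X\le\rho_b$,
$$1-y\le\operatorname{Cov}(\eta,\sqrt X)\le\chi\sqrt{1-y^2}.$$
This forces $\chi^2\ge(1-y)/(1+y)\ge1/\tau$, a contradiction. ∎

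Now consider the uniformized $M/M/1$ queue. It moves up with probability $u<1/2$, and otherwise moves down or stays at zero. We regard the direction of the move as the action, and let the target policy raise $u$ to $v\in(u,1)$. The two loads are $\lambda_b=u/(1-u)$ and $\lambda_e=v/(1-v)$.

The logged chain is reversible, and its spectrum consists of $1$ and the interval $[-2\sqrt{u(1-u)},\,2\sqrt{u(1-u)}]$ (Karlin and McGregor, 1959). If $\lambda_e<1$, both stationary distributions are geometric, and the queue has index $\beta_Q=\log\lambda_e/\log\lambda_b$.

**Corollary 3.5.** *Let $\rho_b=2\sqrt{u(1-u)}$ and $\rho_e=1$. Let $\mathcal H$ contain all mean-one laws on $[(1-v)/(1-u),\,v/u]$. Then*
$$\beta^*>\tfrac12\ \text{ if }\lambda_e^2<\lambda_b,\qquad \beta^*=\beta_Q\ \text{ if }\lambda_b\le\lambda_e^2<1,\qquad \beta^*=0\ \text{ if }\lambda_e\ge1.$$

Every MDP in this class is therefore stable whenever the $M/M/1$ queue is stable, and then $\beta_M\wedge\frac12\ge\beta_Q\wedge\frac12$. The cases $\lambda_e=1$ and $\lambda_e^2=\lambda_b$ meet the two thresholds of Corollary 3.4 with equality, so neither threshold can be improved.

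*Proof.* Every law in $\mathcal H$ has variance at most $(v-u)^2/(u(1-u))$. This bound increases with $v$ and equals $1/\tau$ when $\lambda_e^2=\lambda_b$, so Corollary 3.4 gives the first case. In the third case the queue has no stationary distribution, and Theorem 3.1(a) forces $\beta^*=0$.

In the middle case $\beta_Q\le1/2$. We may randomly round $\eta$ to the endpoints of its interval while preserving its mean given $(\eta,X)$. This leaves (2) unchanged, and makes $\eta=v/u$ with probability $u$. Let $m=\lambda_b^{-1/2}$ on that event, and $m=\lambda_b^{1/2}$ otherwise. Then
$$\mathbb Em=\rho_b,\qquad \mathbb Em^2=1,\qquad \mathbb E[\eta m^{2\beta_Q}]=1,$$
so $\beta_Q$ is admissible.

The two values of $\eta m^{2\beta_Q-1}$ have ratio $1/\lambda_e\in[1,1/\lambda_b]$, while those of $m$ have ratio $1/\lambda_b$. Hence $\eta m^{2\beta_Q-1}=c_1+c_2m$ with $c_1,c_2\ge0$. Let $X$ satisfy the first two conditions in (2). Concavity of $y\mapsto y^{2\beta_Q}$ gives
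$$\mathbb E[\eta X^{\beta_Q}]\le1+2\beta_Q\,\mathbb E\big[(c_1+c_2m)(\sqrt X-m)\big]\le1,$$
because $\mathbb E\sqrt X\le\mathbb Em$ and $\mathbb E[m\sqrt X]\le1=\mathbb Em^2$. If also $\mathbb E[\eta X^\beta]=1$ for some $\beta<\beta_Q$, then equality in Jensen's inequality forces $X=1$ almost surely. This contradicts $\rho_b<1$. ∎

### 3.2 Proof of Theorem 3.1

We argue by contradiction. If a moment bound fails, we tilt the law of one transition toward the states responsible, and obtain a solution of (2) in the limit. Tilting by a function of $S$ keeps the law of $\eta$ in $\mathcal H$, by Assumption 2.

**Lemma 3.6.** *Let $\beta\in(0,1)$. Suppose that $\eta_n$ has law in $\mathcal H$, that $X_n\ge0$ with $\mathbb EX_n\le1$, and that the random exponents $B_n$ converge uniformly to $\beta$. Suppose also that*
$$\limsup_n\mathbb E\sqrt{X_n}\le\rho_b,\qquad \liminf_n\mathbb E[\eta_nX_n^{B_n}]\ge1,$$
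*and that either $\rho_e=1$ or $\limsup_n\mathbb E[\eta_nX_n^{B_n/2}]\le\rho_e$. Then $\beta$ is admissible.*

*Proof.* The pairs $(\eta_n,X_n)$ are tight. Let $(\eta,X)$ be a subsequential weak limit. The law of $\eta$ is in $\mathcal H$, and $\mathbb EX\le1$ by Fatou's lemma. The other moments converge by uniform integrability, since $\eta_n$ is bounded and the exponents stay bounded away from one. Thus $\mathbb E[\eta X^\beta]\ge1$. Scaling $X$ down to obtain equality preserves the other conditions. ∎

**Proof of part (a).** Define $Lf(S')=\mathbb E[f(S)\eta\mid S']$. By (1), $L$ advances a $p_b$-density by one step of the target chain. It is positive, preserves integrals, and has norm at most $e^\zeta$ on $L^p$.

**Lemma 3.7.** *Under the conditions of part (a), there are $\kappa<1$ and $K_0$, depending only on $(p,\mathcal H,\rho_b)$, such that*
$$\|Lf\|_p\le\kappa\|f\|_p+K_0\|f\|_1\quad\text{for all }f\in L^p.$$

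*Proof.* Suppose not. Since $|Lf|\le L|f|$, for every $n\ge2$ there are an MDP and a function $f\ge0$ with
$$\|f\|_p=1,\qquad \|Lf\|_p>1-1/n+n\|f\|_1.$$
In particular, $\|f\|_1\le e^\zeta/n$. Put $\beta=1-1/p$ and $q=1/\beta$. By duality, there is $g\ge0$ with $\|g\|_q=1$ and $\mathbb E[f(S)\eta\,g(S')]=\|Lf\|_p$.

Let $\mathbb E^*$ denote expectation after tilting by $f(S)^p$, and let $X=g(S')^q/f(S)^p$. Using (1),
$$\mathbb E^*X\le1,\qquad \mathbb E^*[\eta X^\beta]=\|Lf\|_p>1-\frac1n,\qquad \mathbb E^*\sqrt X\le\rho_b+\mathbb Ef^{p/2}.$$
As $n\to\infty$, the variables $f^{p/2}$ tend to zero in probability and are bounded in $L^2$. Hence $\mathbb Ef^{p/2}\to0$. By Lemma 3.6, $\beta$ is admissible, which contradicts $\beta<\beta^*$. ∎

Iterating, with $K_1=K_0/(1-\kappa)$, gives
$$\|L^kf\|_p\le\kappa^k\|f\|_p+K_1\|f\|_1.\tag{4}$$
The averages $k^{-1}\sum_{j<k}L^j1$ are therefore bounded in $L^p$. Any weak limit point is a probability density fixed by $L$, which proves existence.

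Now let $\omega$ be any fixed density. For each $m$, choose $k$ with $\kappa^km\le1$. The function $L^k(\omega\wedge m)$ has $L^p$ norm at most $1+K_1$, and it lies within $\|(\omega-m)_+\|_1$ of $\omega$ in $L^1$. Letting $m\to\infty$, Fatou's lemma gives $\|\omega\|_p\le1+K_1$.

**Proof of part (b).** We first need some moment of order greater than one. The next lemma adapts the $k$-step comparison of Mehrabi and Wager (2024).

**Lemma 3.8.** *If $\rho_e<1$, then $p_b(\omega\ge x)\le Kx^{-1-2r_e/\zeta}$ for all $x>0$. Here $K$ depends only on $\zeta$, $\rho_e$ and a positive lower bound for $o=1-d_{\rm TV}(p_e,p_b)$.*

*Proof.* Let $f=1\wedge\omega^{-1}$, so that $\mathbb E_{p_e}f^2\le\mathbb E_{p_e}f=o$. Put $E=\{\omega\ge x\}$ and $y=o\,p_e(E)$, which we may assume is positive. Since $f\,dp_e\le dp_b$ and $P_e\le e^\zeta P_b$, target mixing gives
$$e^{k\zeta}p_b(E)\ge\int f\,P_e^k1_E\,dp_e\ge y-\rho_e^k\sqrt y.$$
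Taking $k=\lceil\log(4/y)/(2r_e)\rceil$ yields
$$p_b(E)\ge\tfrac12e^{-\zeta}\,y\,(y/4)^{\zeta/(2r_e)}.$$
Substitute $y\ge o\,x\,p_b(E)$ and rearrange. ∎

Let $\mathcal F$ be the family of all MDPs satisfying the assumptions with a given lower bound on $o$. Set
$$p_0=\sup\Big\{p:\sup_{\mathcal F}\mathbb E\omega^p<\infty\Big\}.$$
Lemma 3.8 gives $p_0>1$. It suffices to show that $1-1/p_0$ is admissible whenever $p_0<\infty$.

Take a sequence $\varepsilon=\varepsilon_n\downarrow0$ with $\varepsilon<p_0-1$. For $m\ge1$, define
$$F=\omega^{p_0-\varepsilon}(\omega\wedge m)^{2\varepsilon},\qquad G=F/\omega,\qquad Z=\mathbb E_{p_b}F=\mathbb E_{p_e}G,$$
with $G=0$ where $\omega=0$. By the definition of $p_0$, the number $Z$ is always finite, and we can choose an MDP in $\mathcal F$ and a level $m$ with $Z\ge n$.

Tilt by $F(S)/Z$, and put $X=F(S')/F(S)$ and $Y=G(S')/G(S)$. Weighting a logged transition by $\omega(S)\eta$ produces a stationary target transition. Stationarity of the two chains therefore gives
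$$\mathbb E^*X\le1,\qquad \mathbb E^*[\eta Y]=\frac{\mathbb E[\omega(S)\eta\,G(S')]}{Z}=1.$$
Their mixing gives
$$\mathbb E^*\sqrt X=\frac{\mathbb E\sqrt{F(S)F(S')}}{Z}\le\rho_b+\frac{(\mathbb E_{p_b}\sqrt F)^2}{Z},$$
$$\mathbb E^*[\eta\sqrt Y]=\frac{\mathbb E\big[\omega(S)\eta\sqrt{G(S)G(S')}\big]}{Z}\le\rho_e+\frac{(\mathbb E_{p_e}\sqrt G)^2}{Z}.$$

Both remainders vanish as $n\to\infty$. Indeed, splitting at $\omega=x\ge1$ and applying Cauchy–Schwarz gives
$$\frac{\mathbb E_{p_b}\sqrt F}{\sqrt Z}\le\frac{x^{p_0}}{\sqrt n}+\sqrt{p_b(\omega>x)},\qquad \frac{\mathbb E_{p_e}\sqrt G}{\sqrt Z}\le\frac{x^{p_0}}{\sqrt n}+\sqrt{p_e(\omega>x)}.$$
Since $p_0>1$, both tail probabilities tend to zero uniformly over $\mathcal F$ as $x\to\infty$.

Finally, let $U=\omega(S')/\omega(S)$. The ratio $(\omega(S')\wedge m)/(\omega(S)\wedge m)$ lies between $1$ and $U$. Thus $X=U^t$ and $Y=U^{t-1}$ for a random $t\in[p_0-\varepsilon,p_0+\varepsilon]$. It follows that $Y=X^B$, where $B=1-1/t$ is within $\varepsilon$ of $1-1/p_0$. Lemma 3.6 completes the proof. ∎

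**Remark.** The proof uses the actions only through the first identity in (1). We may therefore replace $\eta$ by the transition ratio $\mathbb E[\eta\mid S,S']$, which is much less variable when actions have weak effects. We may also apply the proof to the $k$-step chains, with product weights bounded by $e^{k\zeta}$. The formula in Corollary 3.3 is unchanged when $(r_b,r_e,\zeta)$ is multiplied by $k$. It therefore remains a valid guarantee if the lag-$k$ maximal correlations are at most $e^{-kr_b}$ and $e^{-kr_e}$ for some $k$.

### 3.3 Proof of Theorem 3.2

We first turn a solution of (2) into a lattice walk that satisfies both Cramér conditions exactly. We then attach a boundary that produces the required stationary distributions without spoiling the mixing.

**Step 1: Creating slack.** Take a solution $(\eta,X)$ of (2) at some $\beta_0<\beta$, and let $\phi(t)=\log\mathbb E[\eta X^t]$. Outside the exceptional case, $X$ is not almost surely one on $\{\eta>0\}$. Strict Jensen's inequality then gives $\phi(\beta)>0$. By convexity, the slope of $\phi$ over $[\beta_0/2,\beta/2]$ is at most its slope over $[\beta_0,\beta]$. Thus $\phi(\beta/2)\le\log\rho_e+\phi(\beta)/2$, and so
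$$\mathbb EX\le1,\qquad \mathbb E\sqrt X\le\rho_b,\qquad B:=\mathbb E[\eta X^\beta]>1,\qquad \mathbb E[\eta X^{\beta/2}]<\rho_eB.\tag{5}$$

In the exceptional case, $X=1\{\eta>0\}$ makes every index admissible. For small $\varepsilon$, the choice $X=(1+\varepsilon)1\{\eta>0\}$ satisfies (5) with the enlarged $\rho_b$.

**Step 2: A lattice walk.** Round $X$ down to a finite subset of $\{0\}\cup e^{h\mathbb Z}$ containing $0$. For a sufficiently fine and wide grid, (5) persists by dominated convergence. Multiply $X$ by an independent Bernoulli$(1/B)$ variable, using the new value of $B$. The third condition in (2) now holds, and the other three hold strictly.

Let $N=e^{hJ}$ for a large integer $J$, and put
$$z=\frac{1-\mathbb EX}{N-N^\beta\,\mathbb EX}.$$
Independently of $(\eta,X)$, replace $X$ by $N$ with probability $z$, keep it with probability $1-zN^\beta$, and otherwise set it to zero. Since $z=O(1/N)$, for large $J$ the new variable satisfies
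$$\mathbb EX=\mathbb E[\eta X^\beta]=1,\qquad \mathbb E\sqrt X<\rho_b,\qquad \mathbb E[\eta X^{\beta/2}]<\rho_e.\tag{6}$$

Write $X=e^{h\xi}$. Take the finitely many values of $\xi$, including $-\infty$, as the actions, with
$$\pi_b(j)=\mathbb P(\xi=j),\qquad \pi_e(j)=\mathbb E[\eta\,1\{\xi=j\}].$$
The policy ratio is $\mathbb E[\eta\mid\xi]$, whose law is in $\mathcal H$. Both policies give positive probability to $-\infty$ and to the largest action $J$. They differ, since otherwise (6) would contradict strict Jensen's inequality. Fix an action $a^*$ with $\Lambda=\pi_e(a^*)/\pi_b(a^*)>1$.

From a state $n\ge1$, action $j$ leads to $(n+j)_+$.

**Step 3: The boundary.** By (6), the masses $e^{-hn}$ and $e^{-\beta hn}$ on the positive states are preserved under the respective policies, except for missing inflows
$$d_b(n)=\sum_{j\ge n}\pi_b(j)e^{h(j-n)},\qquad d_e(n)=\sum_{j\ge n}\pi_e(j)e^{\beta h(j-n)}.$$
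Both are positive exactly for $1\le n\le J$. Choose $w>0$, and then an integer $\ell\ge1$, so that $d_b\le wd_e\le\Lambda^\ell d_b$. There are then $x_n,y_n\ge0$ with
$$d_b(n)=x_n+y_n,\qquad wd_e(n)=x_n+\Lambda^\ell y_n.$$

For small $\varepsilon,\gamma>0$, put $\alpha=\varepsilon\pi_b(a^*)$ and define the remaining transitions as follows.

- From state $-i$ with $0\le i<\ell$, action $a^*$ leads to $-i-1$ with probability $\varepsilon$.
- From state $0$, every action leads to $n\ge1$ with probability $\gamma x_n$.
- From state $-\ell$, every action leads to $n\ge1$ with probability $\gamma y_n/\alpha^\ell$.
- All remaining probability goes to state $0$.

Up to normalization, the stationary distributions are
$$p_b(-i)=\alpha^i,\quad p_b(n)=\gamma e^{-hn};\qquad p_e(-i)=(\Lambda\alpha)^i,\quad p_e(n)=\gamma we^{-\beta hn}.$$
Indeed, balance holds at every nonzero state by construction, and hence also at zero. These distributions are unique because zero is accessible from every state. The moment $\mathbb E\omega^p$ is finite exactly when $p(1-\beta)<1$, so $\beta_M=\beta$.

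**Step 4: Mixing.** The maximal correlation of a chain $(P,p)$ is the $\ell^2$ operator norm of the matrix
$$\sqrt{p(s)/p(s')}\,P(s,s')-\sqrt{p(s)p(s')}.$$
Let $\gamma\to0$ and then $\varepsilon\to0$. Under either policy $p(0)\to1$, so the subtracted matrix converges in norm to a single unit entry at $(0,0)$. This cancels $P(0,0)\to1$.

In the first matrix, the rest of column $0$ has norm at most $\sqrt{(1-p(0))/p(0)}$, which tends to zero. Outside that column and the block of positive states, there are finitely many nonzero entries. Each is $O(\sqrt\varepsilon)$, or is $O(\sqrt\gamma)$ for fixed $\varepsilon$.

Only the positive block remains in the limit. Under $\pi_b$ it is a Toeplitz matrix with entries $\pi_b(j)e^{hj/2}$, so its norm is at most $\mathbb E\sqrt X<\rho_b$. Under $\pi_e$ its norm is likewise at most $\mathbb E[\eta X^{\beta/2}]<\rho_e$. Both mixing assumptions therefore hold for suitable $\varepsilon$ and $\gamma$. ∎

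## 4 Optimal rates for off-policy evaluation

We now show that the overlap exponent determines the statistical difficulty of the problem. For given dynamics and policies $M$, let $\mathcal R_T(M)$ be the minimax mean-squared error over all reward distributions on $[0,1]$. The estimator in this definition is allowed to know the dynamics.

**Proposition 4.1.** *We have $\mathcal R_T(M)\ge c/T$. If $\beta_M<\alpha<1$, then $\mathcal R_T(M)\ge cT^{-2\alpha}$ for infinitely many $T$. For the queues of Theorem 3.2, $\mathcal R_T(M)\ge cT^{-2\beta}$ for all $T$.*

*Proof.* The first bound is the usual one for i.i.d. Bernoulli rewards.

Suppose that $p_b(E)\le1/(2T)$. The rewards $R_t=0$ and $R_t=1_E(S_t)$ produce identical data with probability at least $1/2$, while their values differ by $p_e(E)$. Hence $\mathcal R_T(M)\ge p_e(E)^2/8$. For the queues, take the largest set of the form $\{n,n+1,\dots\}$, $n\ge1$, with $p_b$-mass at most $1/(2T)$.

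In general, let $E_x=\{\omega>x\}$. We claim that $p_e(E_x)>p_b(E_x)^\alpha$ for arbitrarily large $x$. Otherwise $x\,p_b(E_x)\le p_b(E_x)^\alpha$ for all large $x$, which implies $\beta_M\ge\alpha$. For each such $x$, take $T=\lfloor1/(2p_b(E_x))\rfloor$. ∎

### 4.1 Guarantees for countable state spaces

**Assumption 5** (light tails). The space $\mathcal S$ is countable, $p_b$ has full support, and $\sum_sp_b(s)^\varepsilon<\infty$ for every $\varepsilon>0$. A known state $0$ is accessible from every state under $\pi_e$.

The summability condition holds on $\mathbb Z^d$ whenever $p_b$ has all polynomial moments. The queues of Theorem 3.2 satisfy the assumption.

For $x=(s,a)$, let $\widehat P(s'\mid x)$ and $\widehat\mu(x)$ be the empirical transition frequencies and mean reward. If $x$ was never visited, set $\widehat P(0\mid x)=1$ and $\widehat\mu(x)=0$. Define
$$\widehat W(s,s')=1\{s'\ne0\}\sum_a\pi_e(a\mid s)\widehat P(s'\mid s,a),\qquad \widehat\mu_e(s)=\sum_a\pi_e(a\mid s)\widehat\mu(s,a).$$
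For $T\ge2$, the *truncated cycle estimator* is
$$\widehat\theta=\frac{\sum_{j<k}(\widehat W^j\widehat\mu_e)(0)}{\sum_{j<k}(\widehat W^j1)(0)},\qquad k=\lceil\log^2T\rceil.\tag{7}$$
This is the classical regenerative ratio of reward per cycle to cycle length, computed in the fitted model. Stopping cycles at $k$ steps protects against spurious traps at rarely visited states. The estimator uses no mixing or overlap parameters.

**Theorem 4.2.** *Suppose that Assumptions 1–5 hold with $\delta^*>0$.*

*(a) For every $\alpha<\beta_M\wedge\frac12$, we have $\mathbb E(\widehat\theta-\theta)^2\le KT^{-2\alpha}$, where $K$ does not depend on the reward distributions.*

*(b) If $\delta_M>1$, then $\sqrt T(\widehat\theta-\theta)\Rightarrow\mathsf N(0,\Sigma^2)$, where*
$$\Sigma^2=\mathbb E\big[\omega(S)^2\eta^2\operatorname{Var}(R+V(S')\mid S,A)\big]<\infty$$
*and $V$ is the differential value function of $\pi_e$.*

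The variance $\Sigma^2$ is the efficiency bound of Liao et al. (2022). Here both $\omega$ and $V$ may be unbounded. The proof, given in Appendix B, uses the following lemma.

**Lemma 4.3.** *Under the conditions of Theorem 4.2, $p_e$ is unique and $p_e(0)>0$. Under the stationary target chain, $\sigma=\min\{t\ge1:S_t=0\}$ satisfies $\mathbb P(\sigma>j)\le Ke^{-cj}$.*

Proposition 4.1 shows that the exponent in part (a) is optimal in each instance. Combining these results with Theorems 3.1 and 3.2 gives the worst case.

**Corollary 4.4.** *If $\delta^*>0$, the optimal mean-squared error exponent under Assumptions 1–5 is*
$$\min\left\{\frac{2\delta^*}{1+\delta^*},\ 1\right\}.$$
*The estimator (7) attains every smaller exponent in every MDP of the class. For every larger exponent, the class contains dynamics on which no estimator attains it uniformly over rewards.*

These statements determine exponents only, and their constants depend on the dynamics. When $\rho_e<1$ and $\alpha<\beta^*\wedge\frac12$, the proof of part (a) gives a uniform constant over any subclass with uniform bounds on $|\mathcal A|$, $1/p_b(0)$, $1/p_e(0)$ and the sums in Assumption 5.

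### 4.2 Guarantees for general state spaces

Without Assumption 5, we do not determine the optimal rate. The moment problem nevertheless decides exactly when assumptions on the logged process suffice for a polynomial rate.

**Theorem 4.5.** *Let $\rho_e=1$, let both policies be known, and suppose that every law in $\mathcal H$ is supported on $[c_0,e^\zeta]$ for some $c_0\in(0,1)$.*

*(a) If $\delta^*>0$, every MDP satisfying Assumptions 1–3 has a unique stationary distribution $p_e\ll p_b$. There is an estimator with mean-squared error at most $KT^{-\gamma}$, where $K$ and $\gamma>0$ depend only on $(\mathcal H,\rho_b)$.*

*(b) If $\delta^*=0$, no polynomial rate holds uniformly, even among MDPs whose target chain is stable.*

*Proof.* Since $\eta>0$, the exceptional case of Theorem 3.2 cannot occur. Part (b) therefore follows from that theorem and Proposition 4.1.

For (a), fix $p\in(1,2]$ below $1+\delta^*$. We combine (4) with a minorization, as in Harris' theorem. Let $L_bf(S')=\mathbb E[f(S)\mid S']$. The operator $L^k-c_0^kL_b^k$ is positive and has $L^1$ norm $1-c_0^k$.

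For mean-zero $f$, Riesz–Thorin interpolation between $L^1$ and $L^2$ gives $\|L_b^kf\|_p\le\varepsilon_k\|f\|_p$, with $\varepsilon_k=2\rho_b^{2k(1-1/p)}$. Hence, coordinatewise,
$$\begin{pmatrix}\|L^kf\|_p\\ \|L^kf\|_1\end{pmatrix}\le\begin{pmatrix}\kappa^k&K_1\\ c_0^k\varepsilon_k&1-c_0^k\end{pmatrix}\begin{pmatrix}\|f\|_p\\ \|f\|_1\end{pmatrix}.$$
This matrix has spectral radius less than one once $K_1\varepsilon_k<1-\kappa^k$, which holds for large $k$. Taking $f=1-\omega$ gives $\|L^j1-\omega\|_1\le Ke^{-cj}$ with uniform constants. In particular, $\omega$ is unique.

Now use the partial-history estimator of Hu and Wager (2023),
$$\frac1{T-j}\sum_{t=j}^{T-1}R_t\prod_{i=t-j}^{t}\eta(S_i,A_i).$$
Its bias is at most $\|L^j1-\omega\|_1$. Each summand has second moment at most $e^{\zeta(j+1)}$, so Assumption 3 bounds the variance by $K(j+1)e^{\zeta j}/(T-j)$. For large $T$, take $j=\lfloor\log T/(2\zeta)\rfloor$. ∎

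## A Proof of Lemma 4.3

A stationary distribution exists by Assumption 4 or Theorem 3.1(a). Since zero is accessible from every state, this distribution is unique and $p_e(0)>0$. Write $W(s,s')=P_e(s,s')1\{s'\ne0\}$. The cycle formula for a positive recurrent state is
$$p_e(s)=p_e(0)\sum_{j\ge0}W^j(0,s).\tag{8}$$

Suppose first that $\rho_e<1$. Let $f$ and $g$ be unit vectors in $L^2(p_e)$ that vanish at zero. With all moments taken under $p_e$,
$$|\langle f,P_eg\rangle|\le|\mathbb Ef\,\mathbb Eg|+\rho_e\operatorname{sd}(f)\operatorname{sd}(g)\le\rho_e+(1-\rho_e)|\mathbb Ef\,\mathbb Eg|\le1-(1-\rho_e)p_e(0).$$
The kernel restricted to the nonzero states thus has norm less than one, and the claim follows.

Suppose next that $\rho_e=1$. With the constants of Lemma 3.7, choose a finite set $G\ni0$ such that
$$\kappa'=\kappa+K_0\,p_b(G^c)^{1-1/p}<1.$$
By Hölder's inequality, $\|Lf\|_p\le\kappa'\|f\|_p$ whenever $f$ vanishes on $G$. Let $f_s=1_{\{s\}}/p_b(s)$ for $s\in G$. The probability that the target chain started at $s$ avoids $G$ at times $1,\dots,j$ is
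$$\|(1_{G^c}L)^jf_s\|_1\le(\kappa')^{j-1}\|Lf_s\|_p.$$
Return times to $G$ therefore have a uniformly bounded exponential moment.

The chain observed only on $G$ is finite, and zero is accessible from each of its states. The number of excursions from $G$ before time $\sigma$ thus has a geometric tail. If $\sigma>j$, then either more than $\lceil\varepsilon j\rceil$ excursions are needed, or the first $\lceil\varepsilon j\rceil$ excursions last more than $j$ steps in total. For small $\varepsilon$, both events have exponentially small probability, the second by a Chernoff bound.

This proves the claim for the chain started at zero. By (8), the stationary probability of $\{\sigma>j\}$ equals $p_e(0)\sum_{i\ge j}\mathbb P_0(\sigma>i)$, which is also exponentially small. ∎

## B Proof of Theorem 4.2

For $x=(s,a)$, write $P(s'\mid x)$ and $\mu(x)$ for the true transition probabilities and mean reward, and let $\mu_e$ be the average of $\mu$ under $\pi_e$. Put
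$$m(x)=p_b(s)\pi_b(a\mid s),\qquad m_e(x)=p_e(s)\pi_e(a\mid s),\qquad m(x,s')=m(x)P(s'\mid x).$$
Hölder's inequality and the bound $m(x,s')\le\sqrt{p_b(s)p_b(s')}$ give, respectively,
$$m_e(x)\le Km(x)^{\beta}\quad(0<\beta<\beta_M),\qquad \sum_{x,s'}m(x,s')^\varepsilon<\infty\quad(\varepsilon>0).\tag{9}$$
Only pairs with $m_e(x)>0$ and states with $p_e(s)>0$ enter below.

**Error of the fitted model.** Define
$$\Delta=\widehat P-P,\qquad d(x)=|\widehat\mu(x)-\mu(x)|+\sum_{s'}|\Delta(x,s')|,\qquad \bar d=\sum_xm_e(x)d(x).$$
Let $\widehat m$ denote empirical frequencies. Whether or not $x$ was visited,
$$m(x)\Delta(x,s')=(\widehat m-m)(x,s')-\widehat P(s'\mid x)\,(\widehat m-m)(x).$$
Thus $m(x)\sum_{s'}|\Delta(x,s')|\le2\sum_{s'}|\widehat m-m|(x,s')$. The analogous identity holds for rewards.

By Assumption 3, the empirical mean of a function $f$ of one transition has variance at most $K\,\mathbb Ef^2/T$. Also, $\sum_{s'}\sqrt{m(x,s')}\le Km(x)^{1/2-\varepsilon}$ by Assumption 5. Therefore
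$$\big(\mathbb E\,d(x)^2\big)^{1/2}\le K\min\big\{1,\ T^{-1/2}m(x)^{-1/2-\varepsilon}\big\}.$$
Let $0<\alpha\le1/2$ and $\alpha<\beta<\beta_M$. Using $1\wedge y\le y^{2\alpha}$, Minkowski's inequality and (9), we obtain for small $\varepsilon$
$$\big(\mathbb E\bar d^{\,2}\big)^{1/2}\le KT^{-\alpha}\sum_xm(x)^{\beta-\alpha(1+2\varepsilon)}\le KT^{-\alpha}.\tag{10}$$

**Proof of (a).** Define
$$V_i=\sum_{j<i}W^j(\mu_e-\theta),\qquad \widehat V_i=\sum_{j<i}\widehat W^j(\widehat\mu_e-\theta).$$
Both are bounded by $i$ in absolute value. Lemma 4.3 gives $W^j1(s)\le1\wedge(Ke^{-cj}/p_e(s))$. Hence $V_i$ converges to a limit $V$, and for every $\varepsilon\in(0,1)$,
$$|V_i(s)|\le Kp_e(s)^{-\varepsilon},\qquad |V_i(s)-V(s)|\le Ke^{-ci}/p_e(s).\tag{11}$$
By (8), $V(0)=0$. It follows that $V=\mu_e-\theta+P_eV$, so $V$ is the differential value function.

Subtracting the recursions for $\widehat V_i$ and $V_i$ gives
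$$\widehat V_i-V_i=\sum_{j<i}W^j\big[\widehat\mu_e-\mu_e+(\widehat W-W)\widehat V_{i-1-j}\big].\tag{12}$$
Since $p_eW^j\le p_e$, we conclude that
$$|\widehat V_i(s)-V_i(s)|\le k^2\bar d/p_e(s)\qquad\text{for all }i\le k.\tag{13}$$

Let $\widehat D\ge1$ be the denominator in (7). Then $\widehat\theta-\theta=\widehat V_k(0)/\widehat D$, so
$$|\widehat\theta-\theta|\le K\big(k^2\bar d+e^{-ck}\big).$$
Applying (10) with a slightly larger $\alpha$ absorbs the logarithms and proves (a).

**Proof of (b).** Now $\beta_M>1/2$, so (10) holds with $\alpha=1/2$. The argument for (13), applied to the constant function one, gives $\widehat D\to1/p_e(0)$ in probability.

By (8), the weights $w_{x,j}=p_e(0)W^j(0,s)/p_e(s)$ sum to one over $j\ge0$. Put $w_x=\sum_{j<k}w_{x,j}$ and $H_x=\sum_{j<k}w_{x,j}\widehat V_{k-1-j}$. Equation (12) at state zero reads
$$p_e(0)\widehat V_k(0)=\sum_xm_e(x)\Big\{w_x(\widehat\mu-\mu)(x)+\sum_{s'\ne0}\Delta(x,s')H_x(s')\Big\}+O(e^{-ck}).\tag{14}$$
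For fixed $x$ and $s'$, we have $w_x\to1$. By (11) and (13), also $H_x(s')\to V(s')$ in probability. We next show that the series can be truncated to finitely many terms.

Call $x$ *rare* if $m(x)<T^{-1/4}$. Restricting the sum in (10) to rare pairs gives a bound $KT^{-1/2-c}$. Since $|H_x|\le k$, the rare pairs contribute $o_P(T^{-1/2})$ to (14).

There are at most $T^{1/4}$ other pairs. By Chebyshev's inequality, they all satisfy $\widehat m(x)\ge m(x)/2$ with probability tending to one. Moreover, (13) and the bound $|\widehat V_i-V_i|\le2k$ imply
$$|\widehat V_i-V_i|\le2k^2\,\bar d^{\,\varepsilon}\,p_e^{-\varepsilon},$$
and $k^2\bar d^{\,\varepsilon}\to0$ in probability. Thus, with probability tending to one, $|H_x(s')|\le Kp_e(s')^{-\varepsilon}$ for all $x$ and $s'$. Let $\mathcal E$ be the intersection of these two events.

The quantity $T\widehat m(x)\Delta(x,s')$ is a sum of martingale differences, with variance at most $Tm(x)P(s'\mid x)$. Also, $p_e(s')\ge m_e(x)P(s'\mid x)$. For a pair that is not rare, it follows that
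$$\sqrt T\,\mathbb E\big[1_{\mathcal E}\,m_e(x)\,|\Delta(x,s')H_x(s')|\big]\le K\,m_e(x)^{1-\varepsilon}m(x)^{-1/2}P(s'\mid x)^{1/2-\varepsilon}\le Km(x,s')^\varepsilon.$$
The last step uses (9) with $\beta>1/2$ and small $\varepsilon$. The reward term is bounded in the same way by $Km(x)^\varepsilon$. These bounds are summable and do not depend on $T$. The terms outside a large finite set of indices are therefore uniformly small on the $T^{-1/2}$ scale.

For any finite set of indices, the martingale central limit theorem applies to the empirical rewards and transition counts. The limits for distinct pairs $x$ are independent, because their martingale increments never occur at the same time. Let the finite set increase. The variance of the limiting normal distribution converges to
$$\sum_x\frac{m_e(x)^2}{m(x)}\operatorname{Var}\big(R+V(S')\mid (S,A)=x\big)=\Sigma^2,$$
where finiteness and convergence follow by squaring the same summable bounds. Hence $\sqrt T\,p_e(0)\widehat V_k(0)\Rightarrow\mathsf N(0,\Sigma^2)$, and Slutsky's theorem completes the proof. ∎
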